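# Managing Reinforcement-Learning Experts under Per-Round Budget Constraints: The Minimax Rate for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of not knowing which of $K$ reinforcement learning (RL) experts has the right representation. Each expert supplies a $d$-dimensional feature map, one of these maps makes the environment a linear MDP, and there are $A$ actions. This is the model-free low-rank MDP problem. We show that

$$\frac{dA\sqrt{(d+\log K)\log K}}{\varepsilon^2}+\frac{d^2A}{\varepsilon}$$

episodes suffice to find an $\varepsilon$-optimal policy, up to factors polynomial in the horizon and logarithmic in the sample size. Both terms are necessary when the pool is polynomially large and the horizon is at least $2\log_2 d$. The exponent of the rank in the leading term, previously known to lie between $1$ and $2$, is therefore $3/2$. With $M$ training episodes per round, the minimax regret over $T$ rounds has leading order $d^{3/4}\sqrt{AT/M}$ for pools of polynomial size.

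## 1 Introduction

A team that operates a controller often maintains several RL agents, each built on a different representation of the state. Nobody knows beforehand which representation is adequate, and the simulator delivers only a few training episodes between two deployments. The team would like to know how much this uncertainty must cost.

Latypov et al. [1] answered this question for black-box experts. With $K$ experts and $M$ training interactions per round, their algorithm M-LCB multiplies a square-root regret rate by $\sqrt{K/M}$, and they show that this factor cannot be avoided in general. Even if every expert had the regret $\tilde O(d\sqrt T)$ of a well-specified linear learner [4, 5], the resulting guarantee would be $\tilde O(d\sqrt{KT/M})$.

RL experts, however, act in a common environment, and an episode collected for one of them is evidence about all of them. Once episodes are shared, managing the pool becomes representation learning in a low-rank MDP [6, 7]. To our knowledge, the optimal rate for that problem was open when only the feature maps are given. Our contributions are as follows.

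- **A meta-algorithm that tests its experts (M-Audit).** Each expert's fit is tested for bias by all the others. Further episodes are then directed to the region where the selected fit has high variance.
- **Upper bound.** We improve the sample complexity from $dA(d+\log K)/\varepsilon^2$ to the expression in the abstract. No reachability or eigenvalue condition is used.
- **Matching lower bounds.** Two constructions show that each of the two terms is necessary.
- **Regret for every budget.** These bounds give the minimax regret for all $M\ge1$ when the pool is large. The dimension of the correct expert need not be known.

### 1.1 Related works

**Model selection at the meta-level.** The methods of [1, 2, 3] access an expert through its losses and its regret guarantee, and they pay polynomially in $K$. We keep the separation between training and deployment used in [1]. Our budget counts episodes, and we allow every expert to see every episode.

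**Low-rank MDPs.** Table 1 lists results for the setting in which only the feature maps are given. The best upper bound we know of comes from GOLF [10], analysed through coverability by Xie et al. [11]. The lower bound of [12] is stated for reward-free learning. The recent preprint [13] obtains near-optimal bounds when a finite class of complete transition kernels is given. Here the next-state part of the kernel is unrestricted.

**Testing versus estimation.** A $d$-dimensional signal can be detected with order $\sqrt d$ samples [14, 15]. Foster et al. [16] used this fact for model selection in linear contextual bandits. Hanashiro et al. [17] relate learning on several distributions to the cost of testing each of them.

**Borrowed techniques.** Our exploration subroutine is a small-loss variant of GOLF, in the spirit of [18]. Lemma 2 adapts the eluder argument of [19, 20] and the coverability argument of [11]. Iterative removal of high-leverage points follows [21], and diagonal corrections of quadratic forms are standard [22]. Hiding one expert among many independent ones was used in [23].

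*Table 1: Episodes needed for an $\varepsilon$-optimal policy, omitting the horizon and logarithms of the sample size.*

| Algorithm / Reference | Type | Rate |
|---|---|---|
| OLIVE [8], as reported in [9] | upper | $d^3A\log K/\varepsilon^2$ |
| VoX [9] (oracle-efficient) | upper | $d^{13}A^2(d+\log K)/\varepsilon^2$ |
| GOLF [10, 11] | upper | $dA(d+\log K)/\varepsilon^2$ |
| Cheng et al. [12] | lower | $dA/\varepsilon^2$ |
| **This work** | **upper and lower** | $dA\sqrt{(d+\log K)\log K}/\varepsilon^2+d^2A/\varepsilon$ |

## 2 Problem Setup

### 2.1 Procedure protocol

The environment is an episodic MDP with disjoint countable layers $\mathcal S_1,\dots,\mathcal S_H$, a fixed initial state $s_1$, and $A\ge2$ actions. We write $x=(s,a)\in\mathcal X_h:=\mathcal S_h\times[A]$. The reward $r_h\in[0,1]$ has mean $\bar r_h(x)$, and $P_hV(x):=\mathbb E[V(s_{h+1})\mid x_h=x]$.

> **Protocol.** For $t=1,2,\dots$:
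> 1. Deploy a policy $\pi^t$ for one episode.
> 2. Run at most $M$ training episodes with policies of your choice, and observe their states and rewards.

The upper bound ignores the deployed episodes. The lower bound allows the learner to observe them.

### 2.2 Regret

Let $\mathrm{Val}(\pi):=\mathbb E_\pi\sum_h r_h$ and $\mathrm{Val}^\star:=\sup_\pi\mathrm{Val}(\pi)$. As in [1], only deployed decisions are charged:

$$\mathrm{Reg}(T):=\sum_{t=1}^T\bigl(\mathrm{Val}^\star-\mathrm{Val}(\pi^t)\bigr).$$

### 2.3 Experts

There are $K\ge2$ experts. Expert $k$ is a known map $\phi_k:\bigcup_h\mathcal X_h\to\mathbb R^d$ with $\|\phi_k\|\le1$.

**Assumption 1 (One expert is correct).** There is an unknown $k^\star$ such that, for every $h$ and every $V:\mathcal S_{h+1}\to[0,1]$, each of $\bar r_h$ and $P_hV$ equals $\phi_{k^\star}^\top\theta$ for some $\theta$ with $\|\theta\|\le\sqrt d$.

This is the usual low-rank model with linear rewards and its usual normalization [4, 6, 9].

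**Notation.** We write $[z]_0^1$ for $z$ clipped to $[0,1]$ and $\mu(f)$ for $\int f\,d\mu$. For a function $f$ on $\mathcal X_h$, let

$$\|f\|_\star:=\sup_\pi\mathbb E_\pi|f(x_h)|.$$

The symbols $c$ and $O(\cdot)$ involve absolute constants only. The symbol $\lesssim$ hides a fixed polynomial in $H$ and in the logarithms of $d$, $A$ and the number of episodes. It never hides $\log K$ or $\log(1/\delta)$.

## 3 The M-Audit algorithm

Covering all policies splits the data among about $dA$ parts of the environment. Fitting $d$ parameters in each part costs $d/\varepsilon^2$ episodes per part. Checking that a fit has no remaining bias costs only about $\sqrt d/\varepsilon^2$. The true model has $d$ parameters per layer, so we check everywhere and refit only where needed.

Given a sample size $n\ge2$ and $\delta\in(0,1)$, set

$$\iota=\log(2ndAH),\qquad L=\log(2nK/\delta),\qquad \beta=c_0(d\iota+L),\qquad \tau=\sqrt{\beta L},$$

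$$\alpha=\sqrt{\frac{dA\tau}{n}},\qquad \zeta=\frac{dA\beta}{n},\qquad \lambda=\min\Bigl\{\frac{\alpha^2}{L},\frac1\beta\Bigr\},\qquad \eta=\frac1{3H},$$

where $c_0$ is a large absolute constant. Let $\Theta\ni0$ be an $n^{-4}$-net of the ball of radius $n^2$ in $\mathbb R^d$, with $\log|\Theta|=O(d\iota)$. Let

$$\mathcal F:=\{[\phi_k^\top\theta]_0^1:\ k\in[K],\ \theta\in\Theta\}.$$

### 3.1 Exploration

A *task* is a function $u:\mathcal X_h\to[0,1]$ together with a reward $R_u:\mathcal X_h\to[0,1]$. Every task family $\mathcal U$ below contains $u=0$ and has at most $n(K|\Theta|)^2$ members.

> **Explore$(h,\mathcal U)$.** For $t=1,\dots,n$:
>
> 1. Call $u\in\mathcal U$ *open* if $\sum_{i<t}u(x_h^i)\le4\beta$.
> 2. Choose an open task $u_t$ and $q_1,\dots,q_{h-1}\in\mathcal F$. Put $q_h=R_{u_t}$ and $V_j(s)=\max_aq_j(s,a)$. The choice maximizes $V_1(s_1)$ subject to
> $$\sum_{i<t}\mathbf 1_E(x_j^i)\bigl[q_j(x_j^i)-(1+\eta)V_{j+1}(\tilde s_j^i)\bigr]\le\frac{3\beta}\eta\tag{1}$$
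> for all $j<h$ and all sets $E=\{q_j>(1+\eta)^3q'\}$ with $q'\in\mathcal F$.
> 3. Let $\pi_t$ be greedy for $q_1,\dots,q_h$. For each $j\le h$, run a separate episode of $\pi_t$ in which the action at layer $j$ is replaced by a uniform one with probability $1/2$. Record the pair $x_j^t$ at that layer and the next state $\tilde s_j^t$.

The choice $u_t=0$, $q_1=\dots=q_{h-1}=0$ is always feasible. We denote by $\nu_j^t$ the conditional law of $x_j^t$ given the earlier steps. The subroutine never uses the reward or the next state that follows $x_h^t$.

For a class $\mathcal G$, **Cover$(h,\mathcal G)$** means Explore with the tasks $u=R_u=f/\ell$, where $f\in\mathcal G$ and $\ell\in[n]$. Its output is $\nu=\frac1n\sum_t\nu_h^t$, which can be sampled by replaying the policies.

### 3.2 Regression

Let the label $y\in[0,1]$ be a given function of $(r_h,s_{h+1})$, and let $g(x):=\mathbb E[y\mid x_h=x]$. The procedure **Fit$(h,y)$** has four steps.

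**Step 1 (Trim).** Run Cover$(h-1,\mathcal F)$. Let $\mu$ be the law of $x_h$ when $x_{h-1}\sim\nu$ and $a_h$ is uniform. For $h=1$, skip the call and take a uniform action at $s_1$. Draw $n$ labelled points from $\mu$.

For each $k$ separately, start with all these points and let $\Lambda_k^0=d^{-1}I+\sum\phi_k(x_i)\phi_k(x_i)^\top$, summed over the points that remain. While a remaining point has $\phi_k^\top(\Lambda_k^0)^{-1}\phi_k>\lambda$, delete it and update $\Lambda_k^0$. At the end, put

$$B_k:=\{x:\ \phi_k(x)^\top(\Lambda_k^0)^{-1}\phi_k(x)>\lambda\}.$$

**Step 2 (Cover).** Run Cover$(h,\mathcal G)$ with

$$\mathcal G=\Bigl\{\mathbf 1_{B_k^c}\bigl[\,|\phi_k^\top\theta-\phi_l^\top\theta'|-\alpha\,\bigr]_0^1:\ k,l\in[K],\ \theta,\theta'\in\Theta\Bigr\}.$$

Add its $n$ layer-$h$ points, with their labels, to the $n$ points drawn in Step 1.

**Step 3 (Audit).** Let $I_k$ index those of the $2n$ points that lie outside $B_k$. Let $X_k$ have the rows $\phi_k(x_i)^\top$, $i\in I_k$, followed by the $d$ rows of $d^{-1/2}I$. Bold letters denote vectors of values on $I_k$, padded with $d$ zeros. Put

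$$\Lambda_k=X_k^\top X_k,\qquad \hat\theta_k=\Lambda_k^{-1}X_k^\top\mathbf y,\qquad \Pi=X_k\Lambda_k^{-1}X_k^\top.$$

For each $l\in[K]$, let $\Pi'$ be the orthogonal projector onto $\{(I-\Pi)\mathbf f:\ f=\phi_l^\top\theta,\ \theta\in\mathbb R^d\}$. Let $D$ be diagonal, with $D_{ii}=\Pi'_{ii}$ for $i\in I_k$ and zeros on the padding. Define

$$W=(I-\Pi)(\Pi'-D)(I-\Pi),\qquad \Psi_{kl}=\mathbf y^\top W\mathbf y,\qquad \hat k\in\arg\min_k\max_l\Psi_{kl}.$$

Thus $\Psi_{kl}$ measures how much signal expert $l$ finds in the residuals of expert $k$.

**Step 4 (Repair).** Put $B=B_{\hat k}$. Run Explore at layer $h$ with the tasks $u=(f-f')^2$ and $R_u=\mathbf 1_B\sqrt u$, where $f,f'\in\mathcal F$. Let $\tilde f\in\mathcal F$ be the least-squares fit to the $n$ new labelled points. Return

$$\hat g=\mathbf 1_{B^c}\,[\phi_{\hat k}^\top\hat\theta_{\hat k}]_0^1+\mathbf 1_B\,\tilde f.$$

### 3.3 The meta-procedure

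> **Audit$(n,\delta)$.** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, call Fit with
> $$y=\frac{r_h+\hat V_{h+1}(s_{h+1})}{H-h+1},$$
> and set $\hat Q_h=(H-h+1)\hat g$ and $\hat V_h=\max_a\hat Q_h$. Return the greedy policy $\hat\pi$.
>
> **M-Audit.** Spend the training episodes on Audit$(n,1/n)$ for $n=2,4,8,\dots$ in turn. In each round, deploy the latest output, or any policy if there is none yet.

## 4 Regret bounds

The main estimate is a regression bound that holds under all policies at once.

**Lemma 1 (Uniform regression).** Let Assumption 1 hold, and let $g=\phi_{k^\star}^\top\theta^\star$ with $\|\theta^\star\|\le\sqrt d$. With probability at least $1-7\delta$, Fit returns $\hat g$ with $\|\hat g-g\|_\star\lesssim\alpha+\zeta$.

Define the rate

$$\mathfrak r(N):=\min\Biggl\{1,\ \sqrt{\frac{dA\sqrt{(d+\log K)\log K}}{N}}+\frac{d^2A}{N}\Biggr\}.$$

**Theorem 1 (Convergence rates).** Let Assumption 1 hold.

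1. Audit$(n,\delta)$ uses at most $N=4H^2n$ episodes. With probability at least $1-7H\delta$, it satisfies $\mathrm{Val}^\star-\mathrm{Val}(\hat\pi)\lesssim\alpha+\zeta$. For $\delta=1/n$, this gives $\mathbb E[\mathrm{Val}^\star-\mathrm{Val}(\hat\pi)]\lesssim\mathfrak r(N)$.
2. For all $M,T\ge1$, M-Audit satisfies
$$\mathbb E\,\mathrm{Reg}(T)\lesssim1+T\,\mathfrak r(MT)\le1+\sqrt{\frac{dA\sqrt{(d+\log K)\log K}\;T}{M}}+\frac{d^2A}{M}.$$

**Theorem 2 (Lower bound).** There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge c_1$, $A\ge2$, $N\ge1$, $H\ge2\log_2d$ and $K\ge(dAN)^{c_1}$. There are $K$ experts and a distribution over MDPs satisfying Assumption 1 under which every learner that sees at most $N$ episodes has

$$\mathbb E[\mathrm{Val}^\star-\mathrm{Val}(\hat\pi)]\ge c_2\min\Biggl\{1,\ \sqrt{\frac{dA\sqrt{(d+\log K)\log K}}{N}}+\frac{d^2A}{N\log^2d}\Biggr\}.$$

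For $N=2MT$, the expected regret of every meta-procedure is at least $T$ times the right-hand side.

**Proof idea.** The environment has about $d$ branches, and a reward is hidden in one of them. In the first construction, each branch needs a goodness-of-fit test with $d$ degrees of freedom. In the second, the special branch looks like the others until its transitions close a cycle in a graph on about $d$ vertices per layer. The proof is in Appendix A.

### 4.1 Comparison with existing results

For $\log K\ge d$, the rate coincides with that of GOLF. For $\log K\le d$, Theorem 1 saves a factor of order $\min\{\sqrt{d/\log K},\,1/\varepsilon\}$ in episodes. Theorem 2 shows that nothing more can be saved, apart from logarithms and powers of $H$. The logarithmic dependence on $K$ is consistent with the lower bound of [1], in which each expert has its own arms.

## 5 Proofs

**Organization.** We first prove two potential bounds and the guarantee for Explore. We then prove Lemma 1 and Theorem 1. The concentration inequalities (F1)–(F4) are stated in Appendix B. We assume $\zeta\le1$ when analysing Fit and Audit, since their error bounds are otherwise trivial. In particular, $n\ge2d$ and $n\ge A$.

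### 5.1 Potential bounds

**Lemma 2.** Fix a layer $h$ and policies $\pi_1,\dots,\pi_n$. Let $\nu^t$ be the law of $x_h$ under $\pi_t$ when $a_h$ is replaced by a uniform action with probability $1/2$. Let $f_t:\mathcal X_h\to[0,1]$ and $b\ge1$ satisfy $\sum_{i<t}\nu^i(f_t)\le b$ for all $t$.

(a) $\sum_t\mathbb E_{\pi_t}f_t\lesssim dAb$.

(b) Suppose that $\|f\|_\star\le C\mu(f)+\zeta'$ for all $f:\mathcal X_h\to[0,1]$. Then, for every $B\subseteq\mathcal X_h$,
$$\sum_t\mathbb E_{\pi_t}\bigl[\mathbf 1_B\sqrt{f_t}\bigr]\lesssim n\zeta'+\sqrt{C\mu(B)\,bn}.$$

*Proof.* (a) Let $G_{it}=\mathbb E_{\pi_i}\max_af_t(s_h,a)\in[0,1]$. Then $\sum_{i<t}G_{it}\le2Ab$. By Assumption 1, $G_{it}=z_i^\top\theta_t$ with $z_i=\mathbb E_{\pi_i}\phi_{k^\star}(x_{h-1})$ and $\|\theta_t\|\le\sqrt d$. For $h=1$, the same holds with a constant unit vector $z_i$.

Fix $v\in[1/n,1]$ and process the indices with $G_{tt}>v$ in increasing order. Put $t$ into the first bucket whose current members satisfy $\sum_iG_{it}\le v/2$. At most $4Ab/v+1$ buckets are used.

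Let $\Sigma=\frac{v^2}{4d}I+\sum_iz_iz_i^\top$, summed over the current members of the bucket that receives $t$. Then $\theta_t^\top\Sigma\theta_t\le v^2/2$, so $z_t^\top\Sigma^{-1}z_t\ge2$ by Cauchy–Schwarz. Each insertion therefore at least triples $\det\Sigma$. The determinant grows by a factor of at most $(1+4n/v^2)^d$ in total, so a bucket has $O(d\iota)$ members.

Hence $|\{t:G_{tt}>v\}|=O(dAb\iota/v)$. Integrating over $v$ gives $\sum_tG_{tt}\le1+O(dAb\iota^2)$.

(b) Let $\rho_t$ be the law of $x_h$ under $\pi_t$. Put $p_t=\mathbf 1_B\min\{\rho_t,C\mu\}$, $S_t=\sum_{i<t}p_i$ and $\kappa=C\mu(B)$. Apply the hypothesis to the indicator of $\{\rho_t>C\mu\}$. It shows that replacing $\mathbf 1_B\rho_t$ by $p_t$ loses at most $\zeta'$ for each $t$.

The pairs $(t,x)$ with $S_t(x)<C\mu(x)$ carry total $p_t$-mass at most $2\kappa$. For the other pairs with $p_t(x)>0$, we have $p_t/S_t\le1$, and thus $p_t/S_t\le2\log(S_{t+1}/S_t)$. Summing over these pairs and using $p_i\le2\nu^i$, we get

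$$\sum p_t\sqrt{f_t}\le\Bigl(\sum\frac{p_t^2}{S_t}\Bigr)^{1/2}\Bigl(\sum S_tf_t\Bigr)^{1/2}\le(2\kappa\log n)^{1/2}(2bn)^{1/2}.$$

If $\kappa\le n$, the term $2\kappa$ is at most $2\sqrt{\kappa bn}$. If $\kappa>n$, the claim is trivial. ∎

### 5.2 Exploration

**Lemma 3.** With probability at least $1-\delta$, Explore$(h,\mathcal U)$ has the following properties.

(a) For all $t$, $\sum_{i<t}\nu_h^i(u_t)\le10\beta$.

(b) Every $u\in\mathcal U$ with $\sum_{t\le n}u(x_h^t)\le4\beta$ satisfies
$$n\|R_u\|_\star\lesssim\sum_t\mathbb E_{\pi_t}R_{u_t}+dA\beta.$$

(c) If the call is Cover$(h,\mathcal G)$, then every $f\in\mathcal G$ satisfies
$$\|f\|_\star\lesssim\frac{dA}n\sum_tf(x_h^t)+\zeta\lesssim dA\,\nu(f)+\zeta.$$

*Proof.* Let $E$ range over the sets $\{q>(1+\eta)^3q'\}$ with $q,q'\in\mathcal F$. Let $V$ range over the action-maxima of the members of $\mathcal F$ and of the rewards $R_u$.

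Apply (F1) with $b=\beta$ and parameter $\eta$ to $\mathbf 1_E(x_j^i)V(\tilde s_j^i)$, conditioning on the past and on $x_j^i$. Apply it with parameter $1$ to $(q\mathbf 1_E)(x_j^i)$ and to $u(x_h^i)$, conditioning on the earlier steps. The number of sequences is $\exp(O(d\iota+\log K))$. For large $c_0$, all these bounds hold together with probability at least $1-\delta$. Claim (a) follows because $u_t$ is open at step $t$.

*Optimism.* Let $u$ be as in (b), so that it is open at every step. Put $q_h=R_u$. Going backwards, choose $q_j\in\mathcal F$ within $n^{-4}$ of $P_jV_{j+1}$ in the supremum norm. By (F1), these functions satisfy (1) at every step. Their initial value is at least $\|R_u\|_\star-Hn^{-4}$. The value $V_1^t(s_1)$ chosen at step $t$ is therefore at least as large.

*Soundness.* Let $q=q_j$ and $V=V_{j+1}$ be chosen at step $t$. Take $q'\in\mathcal F$ within $n^{-4}$ of $P_jV$. Let $E$ be the corresponding set, and put $w_j^t=q\mathbf 1_E$. By (1) and (F1),

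$$\sum_{i<t}w_j^t(x_j^i)\le(1+\eta)^2\sum_{i<t}(q'\mathbf 1_E)(x_j^i)+\frac{8\beta}\eta\le\frac1{1+\eta}\sum_{i<t}w_j^t(x_j^i)+\frac{8\beta}\eta.$$

The left-hand side is thus at most $16\beta/\eta^2$, and (F1) gives $\sum_{i<t}\nu_j^i(w_j^t)\lesssim\beta$. By Lemma 2(a), $\sum_t\mathbb E_{\pi_t}w_j^t\lesssim dA\beta$.

Pointwise, $q\le(1+\eta)^3(P_jV+n^{-4})+w_j^t$. Unroll this inequality along the greedy policy. Since $(1+\eta)^{3H}\le3$,

$$V_1^t(s_1)\le3\Bigl(\mathbb E_{\pi_t}R_{u_t}+\sum_{j<h}\mathbb E_{\pi_t}w_j^t+Hn^{-4}\Bigr).$$

Summing over $t$ and using optimism proves (b).

*Cover.* Here $R_u=u$, so (a) and Lemma 2(a) give $\sum_t\mathbb E_{\pi_t}R_{u_t}\lesssim dA\beta$. Apply (b) to $u=f/\ell$ with $\ell=\max\{1,\lceil\sum_tf(x_h^t)/\beta\rceil\}\le n$. This gives the first inequality of (c). The second follows from (F1). ∎

### 5.3 Proof of Lemma 1

**Step 1: The trimmed sets are small.** Take any $f:\mathcal X_h\to[0,1]$ and put $F=\max_af$. The function $P_{h-1}F$ is within $n^{-4}$ of a member of $\mathcal F$, and $\nu(P_{h-1}F)\le A\mu(f)$. By Lemma 3(c),

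$$\|f\|_\star\le\|P_{h-1}F\|_\star\lesssim dA^2\mu(f)+\zeta.\tag{2}$$

For $h=1$, we have $\|f\|_\star\le A\mu(f)$ directly. Compared with Lemma 3(c), inequality (2) loses a factor $A$ but holds for all functions.

Each deletion multiplies $\det\Lambda_k^0$ by at most $1-\lambda$. The determinant stays between $d^{-d}$ and $d^{-d}(1+n)^d$, so at most $d\iota/\lambda$ points are deleted. No remaining point lies in $B_k$.

The set $B_k$ is a half-space in the entries of $\phi_k\phi_k^\top$, so it belongs to a class of VC dimension at most $d^2+1$. Also $d^2\iota+L\le d\beta\le d/\lambda$. By (F4), with probability at least $1-\delta$,

$$\mu(B_k)\lesssim\frac d{\lambda n}\qquad\text{for all }k.\tag{3}$$

Every remaining point belongs to $I_k$, so $\Lambda_k\succeq\Lambda_k^0$. Hence

$$\phi_k(x)^\top\Lambda_k^{-1}\phi_k(x)\le\lambda\qquad\text{for all }x\notin B_k.\tag{4}$$

**Step 2: The selected expert has small bias on the sample.** The first two steps of Fit never use the labels. Conditionally on all $2n$ points and all choices made in these steps, the variables $\xi_i=y_i-g(x_i)$ are therefore independent and centred. We work under this conditioning.

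Fix $k,l$. Put $\bar\theta_k=\Lambda_k^{-1}X_k^\top\mathbf g$ and $e_k=g-\phi_k^\top\bar\theta_k$. The vector $z=(I-\Pi)\mathbf g$ has $z_i=e_k(x_i)$ for $i\in I_k$, and

$$\Psi_{kl}=z^\top(\Pi'-D)z+2\boldsymbol\xi^\top(I-\Pi)(\Pi'-D)z+\boldsymbol\xi^\top W\boldsymbol\xi.$$

Since $\Pi'\Pi=0$, we have $W=\Pi'-D+\Pi D+D\Pi-\Pi D\Pi$. For $i\in I_k$, this gives $W_{ii}=2\Pi_{ii}D_{ii}-(\Pi D\Pi)_{ii}$. By (4) and $\operatorname{tr}D\le d$,

$$|\mathbb E\,\boldsymbol\xi^\top W\boldsymbol\xi|\le\sum_{i\in I_k}|W_{ii}|\le3\operatorname{tr}(\Pi D)\le3\lambda d\le3.$$

Moreover, $\|W\|\le1$ and $\|W\|_F\le\|\Pi'\|_F\le\sqrt d$. By (F2) and (F3), with probability at least $1-\delta$, all pairs $k,l$ satisfy

$$\bigl|\Psi_{kl}-z^\top(\Pi'-D)z\bigr|\le c\sqrt L\,\|(\Pi'-D)z\|+c\tau.\tag{5}$$

For $k=k^\star$, we have $\|z\|^2\le\|\mathbf g-X_k\theta^\star\|^2=\|\theta^\star\|^2/d\le1$. So $\max_l\Psi_{k^\star l}=O(\tau)$. By the choice of $\hat k$, it follows that $\Psi_{\hat kk^\star}\le O(\tau)$.

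For $(k,l)=(\hat k,k^\star)$, we have $\Pi'z=z$. Put $v=z^\top(I-D)z\ge\|(I-D)z\|^2$. Then (5) gives $v-c\sqrt{Lv}\le O(\tau)$, and hence $v=O(\tau)$. At most $2d$ indices have $D_{ii}>1/2$. Calling this set $I'$, we obtain

$$\sum_{i\in I_{\hat k}\setminus I'}e_{\hat k}(x_i)^2=O(\tau),\qquad|I'|\le2d.\tag{6}$$

**Step 3: The error outside $B$.** Let $f=\mathbf 1_{B^c}[\,|e_{\hat k}|-\alpha\,]_0^1$. Since $\|\bar\theta_{\hat k}\|\le2dn\le n^2$, this function is within $2n^{-4}$ of a member of $\mathcal G$. Also $f\le\min\{1,e_{\hat k}^2/(4\alpha)\}$. By (6), its sum over the points of Cover$(h,\mathcal G)$ is at most $2d+O(\tau/\alpha)$. The first inequality of Lemma 3(c) gives

$$\|f\|_\star\lesssim\frac{dA\tau}{n\alpha}+\zeta=\alpha+\zeta.$$

For a fixed $x\notin B_k$, the noise $\phi_k(x)^\top(\hat\theta_k-\bar\theta_k)$ is a linear form in the $\xi_i$. By (4), its squared coefficients sum to at most $\lambda\le\alpha^2/L$. By (F2), its absolute value exceeds $\alpha$ with probability at most $2e^{-2L}$.

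Let $\mathcal N$ be the set of $x$ at which this happens for some $k$ with $x\notin B_k$. Then $\mathbb E\mu(\mathcal N)\le2Ke^{-2L}\le\delta/n^2$. With probability at least $1-\delta$ we have $\mu(\mathcal N)\le n^{-2}$, and then $\|\mathbf 1_{\mathcal N}\|_\star\lesssim\zeta$ by (2).

On $B^c$ we have $|\hat g-g|\le2\alpha+f+\mathbf 1_{\mathcal N}$. Therefore $\|\mathbf 1_{B^c}(\hat g-g)\|_\star\lesssim\alpha+\zeta$.

**Step 4: The error on $B$.** Let $f^\circ\in\mathcal F$ be within $n^{-4}$ of $g$. Put $u=(\tilde f-f^\circ)^2$, and let $S$ be its sum over the points of the last call to Explore. The labels of these points are again conditionally independent. The least-squares property, (F2) and a union bound over $\mathcal F$ give, with probability at least $1-\delta$,

$$S\le2\sum_t\bigl(y_t-f^\circ(x_h^t)\bigr)(\tilde f-f^\circ)(x_h^t)\le\sqrt{2\beta S}+1.$$

Hence $S\le4\beta$, and Lemma 3(b) applies to $u$. We bound its right-hand side by Lemma 2(b), whose hypotheses are Lemma 3(a) and (2). Using (3) and $1/\lambda\le L/\alpha^2+\beta$, we get

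$$\|\mathbf 1_B(\tilde f-g)\|_\star\lesssim\zeta+\sqrt{\frac{dA^2\mu(B)\beta}{n}}\lesssim\zeta+\frac{dA}n\sqrt{\frac\beta\lambda}\le\zeta+\frac{dA}n\Bigl(\frac\tau\alpha+\beta\Bigr)=\alpha+2\zeta.$$

We used Lemma 3 at most three times and four other events of probability at least $1-\delta$. The total failure probability is at most $7\delta$. ∎

### 5.4 Proof of Theorem 1

Each call to Fit uses at most $3Hn+n$ episodes. Its regression function is a convex combination of $\bar r_h$ and a function $P_hV$ with $V\in[0,1]$, so Lemma 1 applies. With probability at least $1-7H\delta$, all the errors $\mathcal E_h=\hat Q_h-\bar r_h-P_h\hat V_{h+1}$ satisfy $\|\mathcal E_h\|_\star\lesssim\alpha+\zeta$. For every policy $\pi$,

$$\hat V_1(s_1)-\mathrm{Val}(\pi)=\sum_h\mathbb E_\pi\bigl[\hat V_h(s_h)-\hat Q_h(x_h)\bigr]+\sum_h\mathbb E_\pi\mathcal E_h.$$

The first sum is nonnegative, and it vanishes for $\hat\pi$. Hence $\mathrm{Val}^\star-\mathrm{Val}(\hat\pi)\le2\sum_h\|\mathcal E_h\|_\star\lesssim\alpha+\zeta$.

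For $\delta=1/n$, we have $L\lesssim\log K$ and $\beta\lesssim d+\log K$, and the failure event contributes at most $7H^2/n$. The part $dA\log K/n$ of $\zeta$ is absorbed using $\min\{1,z\}\le\sqrt z$. This proves the first claim.

Before round $t\ge2$, M-Audit has run $M(t-1)$ episodes. Either its last completed call has $Mt\lesssim n$, or no call is complete and $Mt\lesssim1$. The function $\mathfrak r$ is nonincreasing and $N\mathfrak r(N)$ is nondecreasing. The expected regret of round $t$ is therefore $\lesssim\mathfrak r(Mt)\le(T/t)\,\mathfrak r(MT)$. Summing over $t$ proves the second claim. ∎

**Remark 1 (Unknown dimension).** Suppose the experts have different dimensions and that of $k^\star$ is unknown. For each $n$, run Audit for every $d\in\{1,2,4,\dots,n\}$ on the experts of dimension at most $d$, padded with zeros. Evaluate each output on $n$ episodes and keep the best. Unless the bound is trivial, one guess is between the true dimension and twice that value. By (F2), the comparison loses $\lesssim n^{-1/2}$. The regret bound thus holds with $d$ equal to the dimension of $k^\star$.

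## 6 Limitations and Future Work

Our results are statistical. Explore searches over nets of size exponential in $d$, and all $K$ feature maps are evaluated on the data. The budget limits episodes and does not limit computation. We have not optimized the power of $H$.

The full lower bound needs a polynomially large pool. Remark 2 shows that the exponent $3/2$ already appears with fewer than $d$ experts, but we do not determine the joint dependence on $K$ and $A$ for small pools.

If the learner can train only on the episodes it is charged for, Theorem 2 still applies but the regret bound of Theorem 1 does not. For $\log K\le d$, the bound of [11] then leaves a gap of $(d/\log K)^{1/4}$ in the leading term, which we leave open.

## Appendix A. Lower Bounds

We build two families of MDPs on a common frame. Step 1 reduces adaptive learners to fixed action sequences. Steps 2 and 3 analyse the two families.

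### A.1 Construction of the composite game

Let $m=2^J\in(d/8,d/4]$, $K'=\lfloor K/m\rfloor$ and $\Gamma=K^{1/4}$. From $s_1$, the process moves to the root of a binary tree of depth $J$ with probability $p$. Otherwise it moves to an absorbing state with no reward. In the tree, the parity of the action selects the child.

Each leaf $b\in[m]$ starts a *branch* of at most $J+1$ layers. A reward in $\{0,1\}$ is paid at its last layer, after which the process is absorbed. The frame has at most $2J+2\le H$ layers.

A state in branch $b$ consists of $b$ and of $K'$ *signals*. Each signal is a cell $c\in[m]$ together with an ordered pair $(a^+,a^-)$ of distinct actions. Relative to a signal, an action $a$ has *sign*

$$\sigma=\mathbf 1\{a=a^+\}-\mathbf 1\{a=a^-\}.$$

For a fixed action and a uniform signal, $\sigma$ is independent of $c$ and takes each of the values $\pm1$ with probability $1/A$.

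**Null game.** All signals are uniform, independent and drawn afresh at every layer. The final reward has a fixed law, the same in all branches.

**Perturbed games.** Game $(b,k,\omega)$ differs from the null game only in branch $b$. There, the reward and the next cell of signal $k$ may depend on the current pair $(c,\sigma)$ of signal $k$, through a parameter $\omega$. We draw $b\in[m]$, $k\in[K']$ and $\omega$ uniformly.

**Experts.** At each layer, expert $(b,k)$ is a one-hot encoding of the following classes:

- in the tree, the node and the parity of the action;
- in branch $b$ with $\sigma\ne0$, the pair $(c,\sigma)$ of signal $k$;
- elsewhere in the branches, the branch label;
- the initial or absorbing state.

There are at most $3m+1\le d$ classes per layer. In game $(b,k,\omega)$, transitions and rewards depend only on the class, so Assumption 1 holds. We repeat experts to obtain exactly $K$ of them.

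For a policy $\hat\pi$, let $\chi_b$ be its probability of choosing branch $b$ from the root. In each family there is a gap $\Delta$ such that $\hat\pi$ is at least $\Delta(1-\chi_b)$ suboptimal in game $(b,k,\omega)$.

### A.2 Step 1: Removing adaptivity

Fix an integer $n\le8dAN$. A *script* lists the actions and rewards of at most $n$ visits to a branch, with rewards that are possible in the null game. For a script, let $Z_k$ be the likelihood ratio of game $(b,k,\omega)$ to the null game on these visits, averaged over $\omega$. It is a function of the values of signal $k$ alone.

**Lemma 4.** Suppose that $pN\le mn/8$. Suppose also that, for every fixed script and independent uniform signals,

$$\mathbb E\bigl[Z_k\mathbf 1\{Z_k\le\Gamma\}\bigr]\ge\tfrac12.\tag{7}$$

Then every learner with at most $N$ episodes has expected suboptimality at least $\Delta/8$.

*Proof.* Write $\mathbb P_0$ and $\mathbb E_0$ for the null game. In that game, the signals of the successive visits to branch $b$ can be drawn in advance. For a fixed script, the $Z_k$ are independent across $k$. By (7) and the multiplicative Chernoff bound, their average $\bar Z$ is below $1/4$ with probability at most $\exp(-K'/(16\Gamma))$.

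There are at most $(n+1)(2A^{J+1})^n$ scripts. Since $K\ge(dAN)^{c_1}$ with $c_1$ large, with probability at least $7/8$ we have $\bar Z\ge1/4$ for all scripts at once. This includes the script the learner actually produces, provided its number $N_b$ of visits to $b$ is at most $n$.

The learner's action probabilities cancel in the likelihood ratio of the transcript. Averaging over $k$ and $\omega$ therefore gives

$$\mathbb E[1-\chi_b\mid b]\ge\mathbb E_0\bigl[(1-\chi_b)\bar Z\bigr]\ge\tfrac14\Bigl(\tfrac78-\mathbb P_0(N_b>n)-\mathbb E_0\chi_b\Bigr).$$

We have $\sum_b\mathbb E_0N_b\le pN\le mn/8$ and $\sum_b\chi_b=1$. By Markov's inequality, the average of the right-hand side over $b$ is at least $\frac14(\frac34-\frac1m)\ge\frac18$. ∎

### A.3 Step 2: The leading term

Take $p=1$ and branches of one layer. The null reward is Bernoulli$(1/2)$. For $\omega\in\{\pm1\}^m$, the reward in the perturbed branch has mean $(1+\gamma\sigma\omega_c)/2$. Thus $\Delta=\gamma/2$. Set

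$$n=\lceil8N/m\rceil,\qquad\gamma^2=\min\Bigl\{1,\ \frac{A\max\{\log K,\sqrt{m\log K}\}}{16n}\Bigr\},\qquad\kappa=\frac{2n\gamma^2}A.$$

For a script of length $n'\le n$ with rewards $r_i$,

$$Z_k=\mathbb E_\omega\prod_{i\le n'}\bigl(1+\gamma(2r_i-1)\sigma_i\omega_{c_i}\bigr).$$

The signs are symmetric, so $\mathbb EZ_k=1$. With an independent copy $\omega'$ of $\omega$,

$$\mathbb EZ_k^2=\mathbb E_{\omega,\omega'}\Bigl(1+\frac{2\gamma^2\langle\omega,\omega'\rangle}{Am}\Bigr)^{n'}\le\cosh^m(\kappa/m)\le\exp\Bigl(\min\Bigl\{\kappa,\frac{\kappa^2}{2m}\Bigr\}\Bigr).\tag{8}$$

By the choice of $\gamma$, this is at most $K^{1/8}$. Hence $\mathbb E[Z_k\mathbf 1\{Z_k>\Gamma\}]\le K^{-1/8}\le1/2$, which proves (7). Lemma 4 gives expected suboptimality at least

$$\frac\gamma{16}=\Omega\Biggl(\min\Biggl\{1,\sqrt{\frac{dA\sqrt{(d+\log K)\log K}}N}\Biggr\}\Biggr).$$

**Remark 2 (Small pools).** For $A=2$, one signal suffices, so that there are only $m\le d/4$ experts. In the null game, the pairs $(c_i,(2r_i-1)\sigma_i)$ are independent and uniform whatever the learner does. The likelihood ratio is a martingale in the number of visits. Take $\gamma^2=\min\{1,\sqrt m/(8n)\}$. By (8), its variance after $n$ visits is at most $1/64$. By Kolmogorov's inequality, it stays above $1/4$ with probability at least $7/8$. This replaces the union bound in Lemma 4 and gives the lower bound $\Omega(\min\{1,\sqrt{d^{3/2}/N}\})$.

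### A.4 Step 3: The second term

Now the branches have layers $j=0,\dots,J$, and the null reward is $0$. The parameter $\omega$ consists of independent uniform subsets $S_j\subseteq[m]$ of size $m2^{-j}$ and independent uniform signs $\omega_j(c)$. A step is *active* if $\sigma\ne0$. It is *good* if $c\in S_j$ and $\sigma=\omega_j(c)$. For $j<J$, the next cell is uniform on

- $S_{j+1}$, after a good step;
- $[m]\setminus S_{j+1}$, after an active step that is not good;
- $[m]$, after an inactive step.

The reward is $1$ if the step at layer $J$ is good and $0$ otherwise. Since $S_0=[m]$, a policy that knows the game can make every step good. Thus $\Delta=p$. Set

$$n=\Bigl\lfloor\frac{mA}{128(J+1)^2}\Bigr\rfloor,\qquad p=\min\Bigl\{1,\frac{mn}{8N}\Bigr\}.$$

For large $c_1$, we have $n\ge1$.

Fix a script, all of whose rewards are $0$. Let $Z^+\ge Z_k$ be the averaged likelihood ratio of the transitions alone. Let $\mathbb P_1$ be the joint law of $\omega$ and the visits when the scripted actions are played in the perturbed branch. Then

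$$\mathbb E\bigl[Z_k\mathbf 1\{Z_k\le\Gamma\}\bigr]\ge\mathbb P_1(\text{all rewards are }0,\ Z^+\le\Gamma).\tag{9}$$

Form a multigraph on the vertices $(j,c)$, with one edge from $(j,c)$ to $(j+1,c')$ for each active transition. Let $\mathcal A$ be the event that this graph is a forest with at most $m/(8(J+1))$ edges.

**On $\mathcal A$, we have $Z^+\le\Gamma$.** Consider an edge leaving layer $j$ and put $q=2^{-j-1}$. Let $U$ indicate that the step is good, and let $U'$ indicate that $c'\in S_{j+1}$. The edge contributes the nonnegative factor

$$\frac{UU'}q+\frac{(1-U)(1-U')}{1-q}.$$

First average the product of these factors under a modified prior, in which each cell joins $S_j$ independently with probability $2^{-j}$. Then $U$ and $U'$ are Bernoulli$(q)$, and averaging the factor over the parameters of either endpoint gives $1$. Removing the leaves of the forest one at a time shows that the whole average is $1$.

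Now compare the two priors on the $w\le m/2$ cells of a layer $j\ge1$ that meet an edge. Put $\rho=2^{-j}$. For a membership pattern with $i$ members, the true probability divided by the modified one is

$$\frac{\mathbb P(\mathrm{Bin}(m-w,\rho)=m\rho-i)}{\mathbb P(\mathrm{Bin}(m,\rho)=m\rho)}.$$

By Stirling's formula, the numerator is $O((m\rho)^{-1/2})$ and the denominator is $\Omega((m\rho)^{-1/2})$. The priors agree at layer $0$. Hence $Z^+\le O(1)^J=m^{O(1)}\le\Gamma$ for large $c_1$.

**The event $\mathcal A$ is likely under $\mathbb P_1$.** Steps are active independently with probability $2/A$. The expected number of edges is at most $2nJ/A\le m/(64(J+1))$. The bound on the number of edges therefore fails with probability at most $1/8$.

Condition on $\omega$ and on which steps are active. Averaged over the two signs, an active transition is a doubly stochastic matrix of rank at most $2$. Indeed, its rows depend only on whether $c\in S_j$, and it maps the uniform law to itself.

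The maximal runs of consecutive active transitions within visits are therefore independent paths, and each of their cells is uniform. Two different vertices of one run have joint law $Y/m$, where $Y$ is doubly stochastic of rank at most $2$.

If the graph has a cycle, so does the incidence graph of runs and vertices. There are then $r\ge2$ distinct runs, arranged cyclically, such that consecutive runs meet at $r$ distinct vertices. For given runs and given layers of the meetings, the probability of the meetings is

$$m^{-r}\operatorname{tr}(Y_1\cdots Y_r)\le2m^{-r},$$

because a stochastic matrix of rank at most $2$ has trace at most $2$. With at most $m/(8(J+1))$ runs and $J+1$ layers, a cycle has probability at most $2\sum_{r\ge2}8^{-r}=1/28$.

Finally, each visit pays a reward with probability $1/(mA)$. Some reward is nonzero with probability at most $1/128$. Since $\frac18+\frac1{28}+\frac1{128}<\frac12$, inequality (9) proves (7). Lemma 4 gives expected suboptimality at least

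$$\frac p8=\Omega\Bigl(\min\Bigl\{1,\frac{d^2A}{N\log^2d}\Bigr\}\Bigr).$$

### A.5 Step 4: Combining the bounds

Choose the family with the larger bound. This proves the first claim of Theorem 2. Each of the policies $\pi^1,\dots,\pi^T$ is computed from at most $(M+1)T\le2MT$ episodes. The first claim with $N=2MT$ applies to all of them under the same distribution over MDPs. Summing over rounds proves the second claim. ∎

## Appendix B. Auxiliary results

**(F1) Multiplicative concentration.** Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$, and let $\eta\in(0,1]$. With probability at least $1-2e^{-b}$, for all $t$,

$$\sum_{i\le t}X_i\le(1+\eta)\sum_{i\le t}\bar X_i+\frac{2b}\eta,\qquad\sum_{i\le t}\bar X_i\le(1+\eta)\sum_{i\le t}X_i+\frac{2b}\eta.$$

*Proof.* By convexity, $e^{\eta X_i}$ has conditional mean at most $\exp((\eta+\eta^2)\bar X_i)$. Likewise, $e^{-\eta X_i}$ has conditional mean at most $\exp(-\eta\bar X_i/(1+\eta))$. Apply Ville's inequality to the two resulting supermartingales. ∎

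In (F2) and (F3), the $\xi_i$ are independent and centred, and each lies in an interval of length $1$.

**(F2) Hoeffding's inequality.** For a fixed vector $a$, with probability at least $1-2e^{-b}$, we have $|a^\top\xi|\le\|a\|\sqrt{b/2}$.

**(F3) Hanson–Wright inequality [24].** For a fixed matrix $W$, with probability at least $1-2e^{-b}$,

$$|\xi^\top W\xi-\mathbb E\,\xi^\top W\xi|\le c\bigl(\|W\|_F\sqrt b+\|W\|\,b\bigr).$$

**(F4) Relative VC bound [25, Section 5.1].** Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. With probability at least $1-\delta$, every set $B$ in a class of VC dimension at most $v$, where $v\ge1$, satisfies

$$\mu(B)\le2\hat\mu(B)+c\,\frac{v\log(2n)+\log(1/\delta)}n.$$
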